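# The price of dropping the partition in Bayesian sequential change detection

Claude

*Autonomous unpublished manuscript*

## Abstract

In non-partitioned change detection, the pre-change law $P$ and the post-change law $Q$ lie in one class, and false alarms must be controlled under every member of it. For a late change, this is known to cost nothing to first order. We ask what it costs on average, when the changepoint has a prior. For a geometric prior of rate $\lambda$ and false-alarm probability $\alpha\to0$, with $\lambda\log(1/\alpha)\to0$, the optimal average delay is asymptotic to
$$\frac{\log(1/\lambda)}{\mathrm D_{\rm KL}(Q\|P)}+\frac{\log^2(1/\alpha)}{2\,\mathrm D_{\rm KL}(P\|Q)}.$$
The dependence on $\log(1/\alpha)$ is thus quadratic, and is governed by the reverse divergence. One detector, valid under all i.i.d. laws, attains this rate for every pair with finite divergences. For fixed $\alpha$ and general diffuse priors, we also find the excess over the classical Bayes delay up to $o(1)$. It is an explicit functional of a sum of likelihood ratios, and it is the same for the class $\{P,Q\}$ as for the class of all distributions.

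## 1 Introduction

Let $\mathcal X$ be a Polish space and $\mathcal P\subseteq\mathcal M_1(\mathcal X)$ a class of laws on it. We observe independent variables with
$$X_1,\dots,X_T\sim P,\qquad X_{T+1},X_{T+2},\dots\sim Q,$$
and wish to stop soon after $T$. In the *non-partitioned* problem of Saha and Ramdas (2026), both $P$ and $Q$ belong to $\mathcal P$, and every $R\in\mathcal P$ is a possible no-change law. In particular, a stream drawn entirely from $Q$ is a null.

Saha and Ramdas note that this makes the worst case over $T$ degenerate, so they treat one changepoint at a time. They show that late changes are detected at the classical rate, and that very early ones cannot be detected reliably. Between the pointwise and worst-case criteria lies the one for which Shiryaev's statistic was invented: the delay averaged over a prior on $T$. *How much average delay is lost by dropping the partition?*

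Early changes have vanishing mass under a diffuse prior, so one might expect no loss. The following heuristic shows otherwise. Put $L=\log(1/\alpha)$ and $J=\mathrm D_{\rm KL}(P\|Q)$. However long it is observed, a stream that changes at $T$ is only at divergence $TJ$ from the null $Q^\infty$. A valid detector must therefore wait until the prior tail $e^{-\lambda t}$ has fallen to about $\alpha e^{TJ}$, which takes time $(L-TJ)/\lambda$. This value of $T$ has prior mass about $\lambda$. The factors of $\lambda$ cancel, and summing over $T\le L/J$ leaves $L^2/(2J)$.

### 1.1 Performance metrics

Write $\mathbb P_R^\infty=R^\infty$ and, for $T\ge0$, $\mathbb P^T=P^T\otimes Q^\infty$. Throughout,
$$I=\mathrm D_{\rm KL}(Q\|P)\in(0,\infty),\quad J=\mathrm D_{\rm KL}(P\|Q)\in(0,\infty),\quad L=\log\frac1\alpha,\quad \ell=\log\frac1\lambda .$$
A detector is a stopping time $\tau\in\{0,1,\dots,\infty\}$ for $\mathcal F_t=\sigma(U,X_1,\dots,X_t)$. Here $U$ is an independent uniform variable that supplies all randomization.

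**The prior.** The changepoint is $\nu=\lfloor\xi/\lambda\rfloor$, where $\lambda\in(0,1]$. The variable $\xi\ge0$ has a finite mean and a bounded density $f$ that is right-continuous at $0$. Put
$$\pi_T=\Pr(\nu=T),\qquad G(x)=\Pr(\xi\ge x),\qquad G(\infty)=0.$$
The *geometric prior* is the case $G(x)=e^{-x}$, and the *uniform prior* is the case $G(x)=(1-x)^+$.

**Weighted false-alarm probability (WFA).** If the pre-change law is $R$, the probability of stopping before any post-change observation is
$$\mathrm{WFA}_R(\tau)=\sum_{T\ge0}\pi_T\,\mathbb P_R^\infty(\tau\le T)=\mathbb E_R^\infty G(\lambda\tau).$$

**Average detection delay (ADD).** Define
$$\mathrm{ADD}(\tau)=\sum_{T\ge0}\pi_T\,\mathbb E^T(\tau-T)^+,\qquad \Delta_{\mathcal P}(\lambda,\alpha)=\inf\Big\{\mathrm{ADD}(\tau):\sup_{R\in\mathcal P}\mathrm{WFA}_R(\tau)\le\alpha\Big\}.$$
The classical Bayesian problem has value $\Delta_{\{P\}}$. We call $\Delta_{\mathcal P}-\Delta_{\{P\}}\ge0$ the *price* of the class $\mathcal P$.

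### 1.2 Background and related works

**Bayesian change detection.** For known $P,Q$ and a geometric prior, Shiryaev (1963) found the optimal rule. Tartakovsky and Veeravalli (2005) showed that $\Delta_{\{P\}}\sim L/(I+\lambda)$ for fixed $\lambda$. Unnikrishnan et al. (2011) treat a robust version with separate pre- and post-change classes. In these problems $Q$ is not a null.

**Unknown pre-change laws.** Pollak and Siegmund (1991), Mei (2006) and Lai and Xing (2010) study parametric models with an unknown baseline. The last of these includes asymptotically Bayes rules for exponential families. Falt and Blostein (2014) consider finitely many possible initial laws under an exponential delay cost, and observe an initial transient. We are not aware of the quadratic term, or of an exact price, in this literature.

**Non-partitioned detection.** Saha and Ramdas (2026) sum restarted point-null e-processes and minimize over the null. Under a local regularity condition, they obtain first-order optimal delays for late changes. They control either the average run length (ARL) or the probability of ever raising a false alarm (PFA). Bhattacharyya and Ramdas (2026) obtain the sharp first-order constant for unrestricted laws, using conformal martingales. Both papers also prove impossibility results for early changes, and their delay guarantees require $T\to\infty$.

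**Borrowed tools.** The form of the statistic in Section 2, and the division of nulls into near and far ones, come from Saha and Ramdas. Our point-null processes are an explicit relative of the growth-optimal processes of Ram and Ramdas (2026). Running a likelihood-ratio detector on conformal p-values is an idea of Vovk et al. (2003, 2025). Testing an e-detector against a data-dependent horizon, as in Proposition 5.2(a), follows Ramdas (2026a,b). The variable $W$ of Section 6 is familiar from expansions of the Shiryaev–Roberts delay (Tartakovsky et al., 2012). Its tail is the subject of Kesten–Goldie theory (Goldie, 1991).

### 1.3 Our contribution

- For the geometric prior, we find the first-order optimal average delay as $\alpha\to0$, uniformly in $\lambda$ and for every class containing $P$ and $Q$. It is attained without knowing $P$, $Q$ or $\mathcal P$, and without any compactness condition.
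- For general priors, we find the limiting price at each fixed $\alpha$. The whole price is due to the single null $Q$, and it vanishes if $Q$ lies outside the weak closure of $\mathcal P$.
- We show that the existing ARL and PFA calibrations are first-order suboptimal for average delay.

Section 2 defines the detector, and Section 3 gives an example in closed form. Sections 4 and 5 state matching first-order bounds, and Section 6 gives the exact price. All proofs are in the appendix.

## 2 Method

Fix a countable algebra generating the Borel sets of $\mathcal X$. Let $g_1,g_2,\dots$ enumerate the rational-valued simple functions over it, and write $Rg=\int g\,dR$. Every bounded measurable function is an $L^1(S+R)$-limit of uniformly bounded $g_j$'s. The Donsker–Varadhan formula therefore reads
$$\mathrm D_{\rm KL}(S\|R)=\sup_j\{Sg_j-\log Re^{g_j}\}.\tag{1}$$
For each law $R$, define
$$M^R_{s:t}=\sum_{n=1}^{t-s+1}\frac1{n^2(n+1)}\sum_{j=1}^n\ \prod_{i=s}^{s+n-1}\frac{e^{g_j(X_i)}}{Re^{g_j}} .$$
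This is nondecreasing in $t$, so it retains pre-change evidence without an adjuster. Our detector is
$$D_t=\frac13\inf_{R\in\mathcal M_1(\mathcal X)}\Big\{1+M^R_{1:t}+\sum_{s=1}^t\pi_{s-1}M^R_{s:t}\Big\},\qquad \hat\tau=\inf\Big\{t\ge1:D_t\ge\frac{G(\lambda t)}\alpha\Big\}.\tag{2}$$
The statistic $D_t$ sees the data only through a finite partition, so it is measurable.

As in Shiryaev's rule, the boundary falls with the prior tail. Unlike in that rule, the first start receives a constant weight, although its prior mass is only of order $\lambda$. Evidence from a short prefix is stored in that term until the boundary comes down to meet it.

**Theorem 2.1 (WFA control).** *For every prior as above and every $R\in\mathcal M_1(\mathcal X)$, we have $\mathrm{WFA}_R(\hat\tau)\le\alpha$.*

*Proof.* See Appendix A.1.

## 3 Example: two triangular densities

Let $P$ and $Q$ have densities $2x$ and $2(1-x)$ on $[0,1]$, so that $I=J=1$.

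**Proposition 3.1.** *Let $\mathcal P$ be any class containing these two laws, and fix $\alpha\in(0,1)$. As $\lambda\to0$, the price of $\mathcal P$ converges to $\log(1/\alpha)$ under the uniform prior. Under the geometric prior it converges to $y^2/2$, where $y>0$ solves $(1+y)e^{-y}=\alpha$.*

*Proof.* See Appendix B.

| Limiting price, in observations | $\alpha=0.05$ | $\alpha=0.01$ | $\alpha=0.001$ |
|---|---|---|---|
| Uniform prior | 3.0 | 4.6 | 6.9 |
| Geometric prior | 11.3 | 22.0 | 42.6 |

For scale, the classical leading term $(\ell+L)/I$ equals $13.8$ at $\lambda=10^{-4}$ and $\alpha=0.01$.

## 4 Detection delay upper bound for general $\mathcal P$

In this section and the next, the prior is geometric. Define
$$\Psi(\lambda,\alpha)=\frac{\ell}{I}+\frac{L^2}{J}\,\phi\Big(\frac{\lambda L}{J}\Big),\qquad \phi(x)=\int_0^1(1-v)e^{-xv}\,dv=\frac{x-1+e^{-x}}{x^2}.$$

**Theorem 4.1 (Universal upper bound).** *For every pair with $I,J\in(0,\infty)$, the detector (2) satisfies*
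$$\limsup_{\alpha\to0}\ \sup_{0<\lambda\le1}\ \frac{\mathrm{ADD}(\hat\tau)}{\Psi(\lambda,\alpha)}\le1 .$$

*Proof.* See Appendix A.2.

After a late change, the new observations exclude the nulls near $P$, and the prefix excludes the rest. After an early change, the prefix excludes the nulls near $Q$, and the new observations exclude the rest. This exchange of roles is why both divergences appear.

## 5 Detection-delay lower bounds

The matching bound uses only two nulls, and it applies even to detectors designed for the pair $(P,Q)$.

**Theorem 5.1 (Two-point lower bound).**
$$\liminf_{\alpha\to0}\ \inf_{0<\lambda\le1}\ \frac{\Delta_{\{P,Q\}}(\lambda,\alpha)}{\Psi(\lambda,\alpha)}\ge1 .$$
*Hence, for every class containing $P$ and $Q$, we have $\Delta_{\mathcal P}\sim\Psi$ as $\alpha\to0$, uniformly in $\lambda$.*

*Proof.* See Appendix A.3.

When $\lambda L\to0$, this gives $\Delta_{\mathcal P}\sim\ell/I+L^2/(2J)$. Early changes therefore dominate as soon as $\log(1/\alpha)\gg\sqrt{\log(1/\lambda)}$.

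When $\lambda L\to\infty$, in particular for a fixed prior, it gives $\Delta_{\mathcal P}\sim L/\lambda$. Ignoring the data and stopping at time $\lceil L/\lambda\rceil$ is then first-order optimal. The classical value for a fixed prior is $L/(I+\lambda)$.

We next examine the two existing calibrations. Recall that an e-detector under $Q$ is a nonnegative adapted process $E$ with $\mathbb E_Q^\infty E_\sigma\le\mathbb E_Q^\infty\sigma$ for all stopping times $\sigma$ (Shin et al., 2024).

**Proposition 5.2 (ARL and PFA calibration).**

*(a) Let $\tau$ be the first time an e-detector under $Q$ reaches $A$. If $A\to\infty$ and $\lambda\log A\to0$, then*
$$\mathrm{ADD}(\tau)\ge(1-o(1))\,\frac{\lambda A\log A}{J}.$$

*(b) Let $\tau=\tau_0\wedge H$, where $H$ is deterministic, $\mathbb P_Q^\infty(\tau_0<\infty)\le\alpha$ and $\mathrm{WFA}_Q(\tau)\le\alpha$. If $\alpha\to0$ and $\lambda L\to0$, then $\mathrm{ADD}(\tau)\ge(1-o(1))L^2/J$.*

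*Proof.* See Appendix A.3.

The usual bound $\mathbb P_R^\infty(\tau\le m)\le m/A$ certifies WFA level $\alpha$ at $A=1/(\alpha\lambda)$. At that threshold, every e-detector has average delay at least $(1-o(1))(\ell+L)/(\alpha J)$, which is exponential in $L$. A PFA detector with a deadline pays at least twice the optimal early-change term.

## 6 The exact price for a general prior

Define
$$\Lambda_T=\prod_{i=1}^T\frac{dP}{dQ}(X_i)=\frac{d\mathbb P^T}{d\mathbb P_Q^\infty},\qquad W=\sum_{T\ge0}\Lambda_T .$$
Under $\mathbb P_Q^\infty$ we have $T^{-1}\log\Lambda_T\to-I$, so $1\le W<\infty$ almost surely. Put
$$K(\alpha)=\inf\big\{\mathbb E_Q^\infty[Wu]:\ \mathbb E_Q^\infty G(u)\le\alpha\big\}.\tag{3}$$
The infimum is over all finite measurable functions $u=u(U,X_1,X_2,\dots)\ge0$. No stopping-time constraint is imposed, so (3) can be solved pointwise.

**Theorem 6.1 (Exact price).** *Suppose in addition that $\mathbb E_Q\big[(\log^+\frac{dQ}{dP})^2\big]<\infty$. Fix $\alpha\in(0,1)$ and any class $\mathcal P\ni P$. Then*
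$$\lim_{\lambda\to0}\big\{\Delta_{\mathcal P}(\lambda,\alpha)-\Delta_{\{P\}}(\lambda,\alpha)\big\}=\begin{cases}f(0)\,K(\alpha),&Q\in\mathcal P,\\ 0,&Q\text{ is outside the weak closure of }\mathcal P.\end{cases}$$

*Proof.* See Appendix A.4.

Thus, once $Q$ is a null, adding every other distribution on $\mathcal X$ costs only $o(1)$ further observations. The rule that attains the limit is valid over the whole class but, unlike (2), is tuned to $(P,Q)$.

**Proposition 6.2 (Three priors).** *The following asymptotic equivalences hold as $\alpha\to0$.*

*(a) For the geometric prior, let $w$ solve $\mathbb E_Q^\infty\min(W/w,1)=\alpha$. Then*
$$K(\alpha)=\mathbb E_Q^\infty\big[W\log^+(w/W)\big]\sim\frac{L^2}{2J}.$$

*(b) For the uniform prior, $K(\alpha)=\max_{w>0}\{\mathbb E_Q^\infty\min(W,w)-\alpha w\}\sim L/J$.*

*(c) For $G(x)=(1+x)^{-\gamma}$ with $\gamma>1$, put $s=\gamma/(1+\gamma)$. Then $\mathbb E_Q^\infty W^s<\infty$ and $K(\alpha)\sim\alpha^{-1/\gamma}(\mathbb E_Q^\infty W^s)^{1/s}$.*

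*Proof.* See Appendix B.

The price depends on both ends of the prior. The density at zero sets how often an early change occurs, and the tail sets how long the detector must then wait.

## 7 Conclusion

Dropping the partition is free to first order for a late change, but it can dominate the average delay. The loss comes from rare early changes followed by long waits. We determined it to first order with a universal detector, and up to $o(1)$ for each given pair. We have not determined the additive cost of adapting to an unknown pair, and we make no claim that (2) is computationally efficient.

## References

- Bhattacharyya, S. and Ramdas, A. (2026). Optimal distribution-free sequential change detection with conformal martingales. arXiv:2609.27179.
- Chamayou, J.-F. and Letac, G. (1991). Explicit stationary distributions for compositions of random functions and products of random matrices. *J. Theoret. Probab.* 4.
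- Falt, J. and Blostein, S. D. (2014). Sequential detection of an abrupt change in a random sequence with unknown initial state. arXiv:1401.6044.
- Goldie, C. M. (1991). Implicit renewal theory and tails of solutions of random equations. *Ann. Appl. Probab.* 1.
- Lai, T. L. and Xing, H. (2010). Sequential change-point detection when the pre- and post-change parameters are unknown. *Sequential Anal.* 29.
- Mei, Y. (2006). Sequential change-point detection when unknown parameters are present in the pre-change distribution. *Ann. Statist.* 34.
- Pollak, M. and Siegmund, D. (1991). Sequential detection of a change in a normal mean when the initial value is unknown. *Ann. Statist.* 19.
- Ram, A. and Ramdas, A. (2026). Preprint on power-one sequential tests for weakly compact nulls, as cited in Saha and Ramdas (2026).
- Ramdas, A. (2026a). Universality of e-detectors for ARL control. arXiv:2608.12660.
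- Ramdas, A. (2026b). Why ARL control (alone) can be meaningless in sequential change detection, and a fix. arXiv:2612.19498.
- Saha, A. and Ramdas, A. (2026). Non-partitioned e-detectors for nonparametric sequential change detection. arXiv:2607.28322.
- Shin, J., Ramdas, A. and Rinaldo, A. (2024). E-detectors: a nonparametric framework for sequential change detection. *New England J. Statist. Data Sci.* 2.
- Shiryaev, A. N. (1963). On optimum methods in quickest detection problems. *Theory Probab. Appl.* 8.
- Tartakovsky, A. G., Pollak, M. and Polunchenko, A. S. (2012). Third-order asymptotic optimality of the generalized Shiryaev–Roberts changepoint detection procedures. *Theory Probab. Appl.* 56.
- Tartakovsky, A. G. and Veeravalli, V. V. (2005). General asymptotic Bayesian theory of quickest change detection. *Theory Probab. Appl.* 49.
- Unnikrishnan, J., Veeravalli, V. V. and Meyn, S. (2011). Minimax robust quickest change detection. *IEEE Trans. Inform. Theory* 57.
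- Vovk, V., Nouretdinov, I. and Gammerman, A. (2003). Testing exchangeability on-line. *Proc. ICML*.
- Vovk, V., Nouretdinov, I. and Gammerman, A. (2025). Validity and efficiency of the conformal CUSUM procedure.

## Appendix A. Proofs of the main results

### A.1 Finite-sample validity

*Proof of Theorem 2.1.* Since $D_t\ge1/3$ and $G(\lambda t)\to0$, the time $\hat\tau$ is bounded. For every $R$, monotonicity in $t$ gives
$$G(\lambda\hat\tau)\le\alpha D_{\hat\tau}\le\frac\alpha3\Big\{1+M^R_{1:\infty}+\sum_{s\ge1}\pi_{s-1}M^R_{s:\infty}\Big\}.$$
By Tonelli's theorem, $\mathbb E_R^\infty M^R_{s:\infty}=\sum_{n\ge1}1/(n(n+1))=1$. Taking expectations proves the claim. ∎

### A.2 The first-order upper bound

For the geometric prior,
$$\tfrac12\lambda e^{-\lambda T}\le\pi_T=(1-e^{-\lambda})e^{-\lambda T}\le\lambda.$$
For $a,j>0$, define
$$\Gamma(a,j)=\frac1\lambda\,\mathbb E\Big(a-\frac{j\xi}\lambda\Big)^+=\frac{a^2}{j}\,\phi\Big(\frac{\lambda a}j\Big),$$
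so that $\Psi=\ell/I+\Gamma(L,J)$. The function $\phi$ is decreasing, $\phi(0)=1/2$, and $x\phi(x)\to1$ as $x\to\infty$. Hence $\Gamma(L,J)\asymp\min(L^2,L/\lambda)$.

By passing to subsequences, it suffices to prove Theorems 4.1 and 5.1 along sequences with $\alpha\to0$ of two kinds:

1. $\lambda\to\lambda_0>0$, in which case $\Psi\sim L/\lambda$;
2. $\lambda\to0$, in which case $L=o(\Psi)$.

*Proof of Theorem 4.1.* Put $a=\log(3/\alpha)$ and $b=a+\log(2/\lambda)$. The constant term in (2) gives $\hat\tau\le\lceil a/\lambda\rceil$, which settles the first case.

For the second case, let $d\ge1$. By (2) and the lower bound on $\pi_T$, we have $\hat\tau\le T+d$ whenever each law $R$ satisfies at least one of
$$\log M^R_{1:T}\ge a-\lambda d,\qquad \log M^R_{T+1:T+d}\ge b.\tag{4}$$
Fix $I'\in(0,I)$ and $J'\in(0,J)$. Apply Lemma C.1 to $(S,S',r)=(Q,P,I')$ and to $(P,Q,J')$. This gives sets $\mathcal N_1$ and $\mathcal N_2$, and we may take common constants $c>0$ and $C\ge1$. Set
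$$d_T=\begin{cases}b/I',&T\ge a/c,\\ b/c+(a-J'T)^+/\lambda,&T<a/c.\end{cases}$$
We claim that
$$\mathbb P^T(\hat\tau>T+d)\le Ce^{-cT}+Ce^{-cd}\qquad\text{for all integers }d\ge d_T.\tag{5}$$
This is trivial for $T=0$. For $T\ge1$, the following holds outside an event of the stated probability.

- If $T\ge a/c$, every $R\in\mathcal N_1$ has $\log M^R_{T+1:T+d}\ge I'd\ge b$. Every other $R$ has $\log M^R_{1:T}\ge cT\ge a$.
- If $T<a/c$, every $R\in\mathcal N_2$ has $\log M^R_{1:T}\ge J'T\ge a-\lambda d$. Every other $R$ has $\log M^R_{T+1:T+d}\ge cd\ge b$.

In both cases (4) holds, which proves (5).

Summing tail probabilities over $0\le d<\lceil a/\lambda\rceil\le2a/\lambda$ gives
$$\mathbb E^T(\hat\tau-T)^+\le d_T+1+\frac C{1-e^{-c}}+\frac{2a}\lambda\,Ce^{-cT}.$$
Now average over $\pi$. Since $\pi_T\le\lambda$, the last three terms contribute $O(a)$. So does the term $b/c$ in $d_T$, because
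$$b\Pr(\nu<a/c)\le a+\lambda\log(2/\lambda)\,(a/c+1)=O(a).$$
Finally, $\nu\ge\xi/\lambda-1$ gives $\lambda^{-1}\mathbb E(a-J'\nu)^+\le\Gamma(a+J,J')$. As $\phi$ is decreasing, we obtain
$$\mathrm{ADD}(\hat\tau)\le\frac\ell{I'}+\frac{(a+J)^2J}{L^2J'}\,\Gamma(L,J)+O(L).$$
Divide by $\Psi$ and take the upper limit. Then let $I'\uparrow I$ and $J'\uparrow J$. ∎

### A.3 Information lower bounds

*Proof of Theorem 5.1.* Let $\tau$ have WFA at most $\alpha$ under both $P$ and $Q$. All error terms below are uniform in $\tau$.

*Early changes.* We have $\mathrm D_{\rm KL}(\mathbb P^T\|\mathbb P_Q^\infty)=TJ$ and $\mathbb E_Q^\infty e^{-\lambda\tau}\le\alpha$. Apply the Donsker–Varadhan inequality to $-\lambda(\tau\wedge k)$ and let $k\to\infty$. This gives $\lambda\,\mathbb E^T\tau\ge L-TJ$. Since $\nu\le\xi/\lambda$,
$$\sum_{T\le L/J}\pi_T\,\mathbb E^T(\tau-T)^+\ge\frac1\lambda\,\mathbb E\big(L-(J+\lambda)\nu\big)^+\ge\Gamma(L,J+\lambda).\tag{6}$$
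If $\lambda\to\lambda_0>0$, the right side is asymptotic to $L/\lambda$, and we are done. If $\lambda\to0$, it is at least $\frac J{J+\lambda}\Gamma(L,J)=(1-o(1))\Gamma(L,J)$.

*Late changes.* Suppose $\lambda\to0$. Fix $\varepsilon\in(0,1)$ and put $d=\lfloor(1-\varepsilon)\ell/I\rfloor$. Split according to whether $\prod_{i=T+1}^{T+d}\frac{dQ}{dP}(X_i)$ exceeds $\lambda^{-1+\varepsilon/2}$. By change of measure and the law of large numbers,
$$\mathbb P^T(T<\tau\le T+d)\le\lambda^{-1+\varepsilon/2}\,\mathbb P_P^\infty(T<\tau\le T+d)+o(1),$$
uniformly in $T$. The probabilities on the right sum over $T$ to at most $d$. The $\pi$-average of the left side is therefore at most $\lambda^{\varepsilon/2}d+o(1)=o(1)$.

Moreover, $\sum_T\pi_T\mathbb P^T(\tau\le T)=\mathrm{WFA}_P(\tau)\le\alpha$ and $\Pr(\nu\le L/J)\le\lambda(L/J+1)$. Since $\lambda d\to0$,
$$\sum_{T>L/J}\pi_T\,\mathbb E^T(\tau-T)^+\ge d\,\{1-o(1)-\lambda(L/J+1)\}=(1-\varepsilon-o(1))\frac\ell I-o(L).$$
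Add (6), recall that $L=o(\Psi)$, and let $\varepsilon\downarrow0$. The final assertion of the theorem follows from $\Delta_{\{P,Q\}}\le\Delta_{\mathcal P}\le\mathrm{ADD}(\hat\tau)$. ∎

*Proof of Proposition 5.2.* Fix $\varepsilon\in(0,1)$. Suppose $T\le(1-\varepsilon)x/J$, and let $B$ be an event with $\mathbb P_Q^\infty(B)\le e^{-(1-\varepsilon/3)x}$. Then
$$\mathbb P^T(B)\le e^{-\varepsilon x/6}+\mathbb P_P^\infty\Big(\max_{k\le(1-\varepsilon)x/J}\log\Lambda_k>(1-\varepsilon/2)x\Big).\tag{7}$$
By the strong law, the right side tends to zero as $x\to\infty$.

(a) We may assume $\mathbb E_Q^\infty\tau<\infty$, since otherwise the $T=0$ term of the ADD is infinite. For $T\ge1$, put
$$m_T=\mathbb E_Q^\infty[(\tau-T)^+\mid\mathcal F_T],\qquad B=\{m_T\le(1-\varepsilon)A\}.$$
Let $\sigma=\tau$ on $B$ and $\sigma=\tau\wedge T$ off $B$. This is a stopping time, so
$$A\,\mathbb P_Q^\infty(B)\le\mathbb E_Q^\infty E_\sigma\le\mathbb E_Q^\infty\sigma\le T+(1-\varepsilon)A\,\mathbb P_Q^\infty(B).$$
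Thus $\mathbb P_Q^\infty(B)\le T/(\varepsilon A)$. Apply (7) with $x=\log A$. Uniformly over $1\le T\le(1-\varepsilon)\log A/J$,
$$\mathbb E^T(\tau-T)^+=\mathbb E^Tm_T\ge(1-\varepsilon-o(1))A.$$
Each such $T$ has $\pi_T\sim\lambda$. Sum over these $T$ and let $\varepsilon\downarrow0$.

(b) The WFA constraint forces $H\ge L/\lambda$. Apply (7) with $x=L$ and $B=\{\tau_0<\infty\}$. Uniformly over $T\le(1-\varepsilon)L/J$, the expected delay is at least $(1-o(1))L/\lambda$, and $\pi_T\sim\lambda$. Sum over these $T$ and let $\varepsilon\downarrow0$. ∎

### A.4 The exact price

*Proof of Theorem 6.1.* Throughout, $\lambda$ is sufficiently small, and $S(\beta)=\Delta_{\{P\}}(\lambda,\beta)$.

**Step 1: a backup detector.** Choose a Borel set $B$ with $\delta=Q(B)-P(B)>0$. Put
$$d=\lceil12\ell/\delta^2\rceil,\qquad n=\lceil\lambda^{-1/2}\rceil,\qquad H=\lceil\lambda^{-2}\rceil.$$
Note that $\pi_T=O(\lambda)$ uniformly in $T$, and $\pi_T=\lambda(f(0)+o(1))$ uniformly in $T\le d$.

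Let $\bar B_t$ be the fraction of $X_{t-d+1},\dots,X_t$ lying in $B$, and define
$$\sigma=H\wedge\inf\{t\ge2d:\bar B_t-\bar B_{t-d}\ge\delta/2\}.$$
By Hoeffding's inequality, a one-sided deviation of $\bar B_t-\bar B_{t-d}$ from its mean by $\delta/2$ has probability at most $e^{-d\delta^2/4}\le\lambda^3$. Hence, with $C_0=2+\mathbb E\xi$,
$$\mathrm{WFA}_R(\sigma)\le H\lambda^3+G(\lambda H)\le C_0\lambda\qquad\text{for all }R,\tag{8}$$
$$\mathbb P^T(\sigma>T+d)\le\lambda^3,\qquad\mathbb E^T(\sigma-T)^+\le d+2\qquad\text{for }T\ge d.\tag{9}$$
Define $\sigma_0$ in the same way, but prepend $d$ simulated observations from $P$ and search over $t\ge d$. It satisfies (8) for $R=P$, and (9) for all $T\ge0$.

**Step 2: continuity in the level.** By randomization, $S$ and $K$ are convex. Both are nonnegative and nonincreasing. The rule $\sigma_0$ shows that $S(\alpha/4)\le d+2$. So $S$ is Lipschitz on $[\alpha/2,1)$ with constant $4(d+2)/\alpha$, and
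$$S(\alpha+O(\sqrt\lambda))=S(\alpha)+o(1).\tag{10}$$
Taking $u=u_0\mathbf 1\{W\le w\}$ with $u_0$ and $w$ large shows that $K$ is finite on $(0,1)$. Being convex, it is continuous there.

**Step 3: the lower bound when $Q\in\mathcal P$.** We may assume $f(0)>0$, since the price is nonnegative. Let $\tau$ be valid under $P$ and $Q$, with finite ADD. As $\pi_0>0$, it is finite $\mathbb P_Q^\infty$-almost surely.

The rule $\tau\wedge\sigma_0$ has WFA at most $\alpha+C_0\lambda$ under $P$. The changepoints $T\le d$ contribute $O(\lambda d^2)$ to its ADD. Therefore
$$\sum_{T>d}\pi_T\,\mathbb E^T(\tau-T)^+\ge S(\alpha+C_0\lambda)-O(\lambda d^2)=S(\alpha)-o(1).\tag{11}$$
For the remaining terms, put $W_d=\sum_{T\le d}\Lambda_T$, fix $\varepsilon>0$, and let
$$u=\lambda\tau\,\mathbf 1\{W\le(1+\varepsilon)W_d\}.$$
Then $\mathbb E_Q^\infty G(u)\le\alpha+\mathbb P_Q^\infty(W>(1+\varepsilon)W_d)=\alpha+o(1)$, uniformly in $\tau$. By (3),
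$$\sum_{T\le d}\lambda\,\mathbb E^T(\tau-T)^+\ge\mathbb E_Q^\infty[W_d\,\lambda\tau]-\lambda d^2\ge\frac{K(\alpha+o(1))}{1+\varepsilon}-\lambda d^2.$$
Use $\pi_T=\lambda(f(0)+o(1))$, add (11), and let $\varepsilon\downarrow0$. The lower limit of the price is at least $f(0)K(\alpha)$.

**Step 4: a rule for all i.i.d. laws.** Fix $\varepsilon\in(0,\alpha/3)$ and put $\beta=\alpha-\sqrt\lambda$. The rule has three ingredients, built from disjoint data and independent randomizers.

*A timer for early changes.* Choose $u$ with
$$\mathbb E_Q^\infty G(u)\le\alpha-3\varepsilon,\qquad\mathbb E_Q^\infty[Wu]\le K(\alpha-3\varepsilon)+\varepsilon.$$
Let $k=\lfloor n/d\rfloor-1$. For $0\le i\le k$, let $u_i$ be $u$ evaluated on the block $X_{id+1},\dots,X_{(i+1)d}$ followed by a fresh simulated $Q^\infty$ sequence, with a fresh randomizer. The timer is $u_0$. Under $\mathbb P_Q^\infty$, the pair $(X_{1:d},u_0)$ has the law of $(X_{1:d},u)$. Hence
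$$\sum_{T\le d}\mathbb E^Tu_0=\mathbb E_Q^\infty[W_du]\le K(\alpha-3\varepsilon)+\varepsilon.\tag{12}$$

*A switch.* Let
$$\mathcal E=\Big\{\frac1k\sum_{i=1}^kG(u_i)\le\alpha-2\varepsilon\Big\}\cap\{\bar B_n\ge P(B)+\delta/2\}.$$
This event uses only $X_{d+1},\dots,X_n$. Its first condition checks that the timer is safe under the law being observed. Its second condition separates $Q$ from $P$. By Hoeffding's inequality,
$$\mathbb P^T(\mathcal E^c)\le2\lambda^3\quad(T\le d),\qquad\mathbb P^T(\mathcal E)\le\lambda^3\quad(T\ge2n).\tag{13}$$

*A detector for late changes.* Choose $\zeta_0$ with $\mathrm{WFA}_P(\zeta_0)\le\beta$ and $\mathrm{ADD}(\zeta_0)\le S(\beta)+\lambda$. Let $\zeta$ be $\zeta_0$ run on the sequence $Y$ of Lemma C.2. It does not use $X_1,\dots,X_n$, and $\mathrm{WFA}_R(\zeta)\le\beta$ for every $R$.

Now define
$$\tau=\sigma\wedge\tau',\qquad\tau'=\begin{cases}n\vee\lceil u_0/\lambda\rceil&\text{on }\mathcal E,\\ n\vee\zeta&\text{on }\mathcal E^c.\end{cases}$$
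This is a stopping time, because $\mathcal E$ and $u_0$ are $\mathcal F_n$-measurable.

**Step 5: validity.** Fix any law $R$. Under $\mathbb P_R^\infty$ the three ingredients are independent, and $u_0,\dots,u_k$ are i.i.d. By (8),
$$\mathrm{WFA}_R(\tau)\le C_0\lambda+\mathbb P_R^\infty(\mathcal E)\,\mathbb E_R^\infty G(u_0)+\mathbb P_R^\infty(\mathcal E^c)\,\beta.$$
If $\mathbb E_R^\infty G(u_0)\le\alpha-\varepsilon$, this is at most $C_0\lambda+\beta$. Otherwise Hoeffding's inequality gives $\mathbb P_R^\infty(\mathcal E)\le e^{-2k\varepsilon^2}\le\lambda$, and it is at most $(C_0+1)\lambda+\beta$. Both bounds are below $\alpha$ for small $\lambda$, uniformly in $R$.

**Step 6: delay.** We treat three ranges of $T$.

For $T\le d$, (13) and $\tau\le H$ give $\mathbb E^T\tau\le n+1+\mathbb E^Tu_0/\lambda+2H\lambda^3$. Since $\lambda dn\to0$, (12) shows that this range contributes at most $f(0)\{K(\alpha-3\varepsilon)+\varepsilon\}+o(1)$.

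For $d<T<2n$, (9) bounds the total contribution by $O(\lambda nd)=o(1)$.

For $T\ge2n$,
$$(\tau-T)^+\le\min\{(\zeta-T)^+,d\}+H\mathbf 1\{\sigma>T+d\}+H\mathbf 1_{\mathcal E}.$$
The first term lies in $[0,d]$ and depends only on $Y_1,\dots,Y_{T+d}$ and the randomizer of $\zeta_0$. By Lemma C.2(ii), (9) and (13),
$$\mathbb E^T(\tau-T)^+\le\mathbb E^T(\zeta_0-T)^++d\cdot o(1/\ell)+2H\lambda^3,$$
uniformly in $T$. This range contributes at most $S(\beta)+o(1)$, which is $S(\alpha)+o(1)$ by (10).

Adding the three ranges and letting $\varepsilon\downarrow0$ completes the case $Q\in\mathcal P$.

**Step 7: $Q$ outside the weak closure.** There are bounded continuous functions $\varphi_1,\dots,\varphi_j$ and $\eta>0$ with $\max_i|R\varphi_i-Q\varphi_i|\ge2\eta$ for all $R\in\mathcal P$. Use the same rule with $u_0=0$. Let $\mathcal E$ be the event that, for each $i$, the average of $\varphi_i$ over $X_{d+1},\dots,X_n$ is within $\eta$ of $Q\varphi_i$.

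Hoeffding's inequality gives (13), and also $\sup_{R\in\mathcal P}\mathbb P_R^\infty(\mathcal E)\le\lambda^3$. The rule is therefore valid over $\mathcal P$, as in Step 5. Step 6 now gives $\mathrm{ADD}(\tau)\le S(\alpha)+o(1)$. ∎

## Appendix B. Proofs for the concrete examples

*Proof of Proposition 6.2.* Unmarked expectations are under $\mathbb P_Q^\infty$. Put
$$N(x)=\mathbb E[W\mathbf 1\{W\le x\}]=\sum_{T\ge0}\mathbb P^T(W\le x).$$
We first show that $N(x)\sim(\log x)/J$ as $x\to\infty$.

The function $t\mapsto\log\mathbb E_P\Lambda_1^{-t}$ is finite on $[0,1]$ and has right derivative $-J$ at $0$. For $J'\in(0,J)$, Chernoff's bound thus makes $\mathbb P_P^\infty(\log\Lambda_T\le J'T)$ summable in $T$. Since $W\ge\Lambda_T$, we get $N(x)\le(\log x)/J'+O(1)$.

For the lower bound, let $\varrho=\int\sqrt{dP\,dQ}<1$. Subadditivity of the square root gives
$$\mathbb E^T\sqrt{W/\Lambda_T}\le\sum_{j\ge0}\varrho^{|j-T|}\le\frac2{1-\varrho}.$$
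By Markov's inequality and the strong law, $\mathbb P^T(W\le x)\to1$ uniformly over $T\le(1-\varepsilon)(\log x)/J$. This proves the claim. Tonelli's theorem and dominated convergence then give
$$\mu(w):=\mathbb E\min(W,w)=\int_1^\infty\frac{N(wz)}{z^2}\,dz\sim\frac{\log w}J.\tag{14}$$

We use the Lagrange principle. If $u$ minimizes $x\mapsto Wx+wG(x)$ over $x\ge0$ pointwise, and $\mathbb EG(u)=\alpha$, then $u$ attains (3).

(a) The minimizer is $u=\log^+(w/W)$, and $\mathbb EG(u)=\mu(w)/w$. This is continuous in $w$, equals $1$ at $w=1$, and tends to $0$. So the required $w$ exists. As $\alpha\to0$ we have $w\to\infty$, and (14) with $\mu(w)=\alpha w$ gives $\log w\sim L$. Therefore
$$K(\alpha)=\int_1^w\frac{N(x)}x\,dx\sim\frac{\log^2w}{2J}\sim\frac{L^2}{2J}.$$

(b) The pointwise minimum is $\min(W,w)$, so $K(\alpha)\ge\mu(w)-\alpha w$ for all $w$. Equality holds when $w$ is a $(1-\alpha)$-quantile of $W$, with $u=\mathbf 1\{W<w\}$ randomized on ties. The choice $w=1/\alpha$ gives $K(\alpha)\ge(1-o(1))L/J$. For $J'<J$, the bound $\mu(w)\le(\log^+w)/J'+O(1)$ gives $K(\alpha)\le L/J'+O(1)$.

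(c) Since $\mathbb E\Lambda_1^s<1$, we have $\mathbb EW^s\le\sum_T(\mathbb E\Lambda_1^s)^T<\infty$. With multiplier $w/\gamma$, the minimizer is $u=((w/W)^{1-s}-1)^+$. Choose $w$ to meet the constraint. Then $w\to\infty$ as $\alpha\to0$, and dominated convergence gives
$$\alpha=\mathbb E\min\{(W/w)^s,1\}\sim w^{-s}\,\mathbb EW^s,\qquad K(\alpha)\sim w^{1-s}\,\mathbb EW^s.$$
Eliminating $w$ proves the claim. ∎

*Proof of Proposition 3.1.* The law of $W$ is a special case of a beta-prime identity (Chamayou and Letac, 1991), which we verify directly. Here $\Lambda_1=X_1/(1-X_1)$, so $Q(\Lambda_1>z)=(1+z)^{-2}$. Let $W'$ be independent of the data, with $\Pr(W'>x)=1/x$ for $x\ge1$. Under $Q$,
$$\Pr(\Lambda_1W'>z)=\mathbb E_Q\min(\Lambda_1/z,1)=\frac1z\int_0^z\frac{dv}{(1+v)^2}=\frac1{1+z}.$$
So $1+\Lambda_1W'$ has the law of $W'$. By iteration, so does $\sum_{T<k}\Lambda_T+\Lambda_kW'$, which converges almost surely to $W$.

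Hence $\mathbb P_Q^\infty(W>x)=1/x$, which gives $N(x)=\log x$ and $\mu(w)=1+\log w$ for $x,w\ge1$. The moment condition of Theorem 6.1 holds, and $f(0)=1$ for both priors. Substituting into Proposition 6.2(a,b), with $y=\log w$ in (a), finishes the proof. ∎

## Appendix C. Auxiliary lemmas

**Lemma C.1 (Uniform growth near and far from a law).** *Let $0<r<\mathrm D_{\rm KL}(S\|S')$. There are a set $\mathcal N\subseteq\mathcal M_1(\mathcal X)$ and constants $c,C>0$ such that, for all $n\ge1$,*
$$\mathbb P_S^\infty\Big(\inf_{R\in\mathcal N}\log M^R_{1:n}<rn\Big)\le Ce^{-cn},\qquad\mathbb P_{S'}^\infty\Big(\inf_{R\notin\mathcal N}\log M^R_{1:n}<cn\Big)\le Ce^{-cn}.$$

*Proof.* It suffices to treat large $n$, since $C$ can be increased. For $n\ge j$,
$$\log M^R_{1:n}\ge\sum_{i=1}^ng_j(X_i)-n\log Re^{g_j}-3\log(n+1).\tag{15}$$
By (1), choose $g=g_j$ and $\eta>0$ with $Sg-\log S'e^g\ge r+3\eta$. Put
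$$\mathcal N=\{R:Re^g\le e^\eta S'e^g\}.$$
Under $S$, the empirical mean of $g$ is at least $Sg-\eta$ outside an event of exponentially small probability. With (15), this proves the first bound.

Let $B_1,\dots,B_k$ be the level sets of $g$. If $R\notin\mathcal N$, then $Re^g-S'e^g>(e^\eta-1)S'e^g$. So there is a rational $\delta>0$, independent of $R$, such that $R(B_l)\ge S'(B_l)+\delta$ for some $l$. The function $g'=-\delta\mathbf 1_{B_l}$ appears in our enumeration, and Hoeffding's lemma gives
$$\log Re^{g'}\le-\delta R(B_l)+\delta^2/8.$$
Under $S'$, outside an event of exponentially small probability, every $B_l$ has empirical frequency at most $S'(B_l)+\delta/2$. In that case (15), applied to $g'$, gives
$$\log M^R_{1:n}\ge3n\delta^2/8-3\log(n+1)$$
for all $R\notin\mathcal N$ at once. This proves the second bound. ∎

**Lemma C.2 (Simulating a known pre-change law).** *Assume the moment condition of Theorem 6.1. Let $n=\lceil\lambda^{-1/2}\rceil$ and $d=O(\ell)$ as $\lambda\to0$. There is an adapted $\mathcal X$-valued sequence $Y_1,Y_2,\dots$, not depending on $X_1,\dots,X_n$, such that:*

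*(i) under every $\mathbb P_R^\infty$, its law is $P^\infty$;*

*(ii) under $\mathbb P^T$, the law of $(Y_1,\dots,Y_{T+d})$ is within total variation distance $o(1/\ell)$ of $P^T\otimes Q^d$, uniformly in $T\ge2n$.*

*Proof.* Let $\theta_t,\theta'_t,\theta''_t$ be independent uniform randomizers.

*Reduction to $[0,1]$.* Let $r=dQ/dP$, let $F$ be the distribution function of $r(X)$ under $P$, and let $q=F^{-1}$ be its quantile function. Put
$$V_t=(1-\theta_t)F(r(X_t)-)+\theta_tF(r(X_t)).$$
Under $P$, this randomized probability transform is uniform, and $r(X_t)=q(V_t)$ almost surely. It follows that under $Q$ the variable $V_t$ has the nondecreasing density $q$. It also follows that the conditional law $\kappa(v,\cdot)$ of $X_t$ given $V_t=v$ is the same under $P$ and $Q$.

We will construct $Z_t\in[0,1]$ and draw $Y_t\sim\kappa(Z_t,\cdot)$ independently. It then suffices to prove (i) and (ii) for $Z$, with the uniform law in place of $P$ and the density $q$ in place of $Q$.

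Let $\omega(x)$ be the supremum of $\int_Eq$ over sets $E$ of Lebesgue measure at most $x$. By the moment condition,
$$\omega(x)\le\sqrt x+Q(r>x^{-1/2})=o\big(\log^{-2}(1/x)\big)\qquad(x\to0).\tag{16}$$

*Construction.* Put $m=\lceil\lambda^{-1/10}\rceil$. For $t\le n$, set $Z_t=\theta''_t$. For $t>n$, set
$$p_t=\frac{\#\{n<i\le t:V_i<V_t\}+\theta'_t\,\#\{n<i\le t:V_i=V_t\}}{t-n},\qquad Z_t=\frac{\lceil mp_t\rceil-\theta''_t}m.$$
The randomized sequential ranks $p_t$ of any i.i.d. real sequence are i.i.d. uniform on $[0,1]$ (Vovk et al., 2003). Hence so are the $Z_t$, which proves (i).

*Coupling.* Work under $\mathbb P^T$ with $T\ge2n$. Let $Z'_t=Z_t$ for $t\le T$, and $Z'_t=(\lceil mV_t\rceil-\theta''_t)/m$ for $t>T$. The variables $Z'_t$ are independent. The first $T$ are uniform, and the later ones have the density $\bar q$ obtained by averaging $q$ over each bin of width $1/m$.

Extend $q$ by zero to $(-\infty,0]$. Monotonicity gives $\bar q(v)\ge q(v-1/m)$, so
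$$\mathrm{TV}(q,\bar q)=\int_0^1(q-\bar q)^+\le\int_0^1\{q(v)-q(v-1/m)\}\,dv\le\omega(1/m).$$

Put $\eta=\lambda^{1/5}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function $\hat F$ of $V_{n+1},\dots,V_T$ is uniformly within $\eta$ of the identity, except with probability at most $2e^{-2n\eta^2}$. Ties have probability zero. So for $T<t\le T+d$, the rank $p_t$ is a convex combination of $\hat F(V_t)$ and a number in $[0,1]$, the latter having weight at most $d/n$. Outside the exceptional event, and for small $\lambda$,
$$|p_t-V_t|\le\eta+d/n\le2\eta.$$
Then $Z_t=Z'_t$ unless $V_t$ is within $2\eta$ of a multiple of $1/m$. These points form a subset of $[0,1]$ of measure at most $4m\eta$.

The distance in (ii) is therefore at most
$$2e^{-2n\eta^2}+d\,\omega(4m\eta)+d\,\omega(1/m).$$
Here $n\eta^2\ge\lambda^{-1/10}$, while $m\eta$ and $1/m$ are both $O(\lambda^{1/10})$. By (16) and $d=O(\ell)$, the bound is $o(1/\ell)$, and it does not depend on $T$. ∎
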